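# The Cost of Monotonicity in Networks of Floating-Point Adders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mikaitis proved that a floating-point sum is monotonic when correctly rounded adders evaluate it in any fixed order. We determine how far this extends to algorithms that compute a total and many subtotals while sharing intermediate results. We consider fixed networks made only of adders. The adders have boundedly many inputs, one common precision and at least one extra alignment bit, and they round to nearest or toward zero. We prove that if no subtotal of nonnegative data ever exceeds the total, then the summation tree of the total dictates the partial sums of every output. This gives the exact size–depth trade-off for monotonic prefix sums: logarithmic depth needs $\Theta(n\log n)$ adders. Evaluating a weighted distribution function of $n$ points in three dimensions at $n$ arguments takes $O(n\log^2 n)$ additions, but doing so monotonically takes $n^{5/4}$ in the worst case, up to logarithmic factors. We also exhibit $n$ sums for which monotonicity raises the cost from $O(n\log^2n)$ to $\Theta(n^2/\log n)$, the largest order possible. The bounds persist with wider accumulators whose precision does not exceed the exponent range of the inputs.

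## 1 Introduction

A sum of nonnegative numbers is monotonic in two ways: it does not decrease when an addend grows, and it does not decrease when another addend is included. The second property is what makes cumulative sums sorted and keeps probabilities below one.

Write $[n]=\{1,\dots,n\}$, and let $\mathcal I$ be a family of nonempty subsets of $[n]$. Throughout, $[n]\in\mathcal I$. We wish to compute
$$s_I=\sum_{i\in I}x_i,\qquad I\in\mathcal I,$$
which is the product of a fixed 0/1 matrix with the vector $x$. Let $\hat s_I(x)$ be the computed value, and let $x^I$ be $x$ with the entries outside $I$ replaced by zeros. An algorithm is *monotonic* if, for all $I,J\in\mathcal I$ and all floating-point vectors $x,y\ge0$,
$$x^I\le y^J\quad\Longrightarrow\quad \hat s_I(x)\le\hat s_J(y).\tag{1}$$
Inequalities between vectors are componentwise. A special case of (1) is that no subtotal exceeds the total:
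$$\hat s_I(x)\le \hat s_{[n]}(x)\qquad\text{for all } I\in\mathcal I,\ x\ge 0.\tag{2}$$
All our lower bounds need only (2), and all our upper bounds achieve (1).

Mikaitis [1] sorts multi-term adders into four classes. Classes I and II round the exact sum once. Class III reproduces a sequence of IEEE 754 additions. Class IV aligns its addends in limited precision. He shows that Class IV can be non-monotonic, whereas Classes I–III give monotonic sums, and that IEEE 754 inner products are monotonic in any fixed order.

We therefore obtain (1) by computing every $s_I$ as a separate inner product in one common order. For $n$ outputs this takes up to about $n^2$ additions. Fast algorithms save most of this work by reusing partial sums. We ask how much of the saving is compatible with monotonicity.

### 1.1 An example in IEEE 754 arithmetic

For eight inputs, the Brent–Kung prefix network [7] forms $t=(x_1+x_2)+(x_3+x_4)$ and returns
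$$\hat s_{[7]}=\bigl(t+(x_5+x_6)\bigr)+x_7,\qquad \hat s_{[8]}=t+\bigl((x_5+x_6)+(x_7+x_8)\bigr).$$
Take binary32 arithmetic with round-to-nearest and $x=(1,0,0,0,1,0,2^{24},1)$. Then $\hat s_{[7]}=16777218$ and $\hat s_{[8]}=16777216$. Each adder is monotonic, and so is each output taken alone. Nevertheless, including the positive addend $x_8$ has decreased the sum.

### 1.2 Monotonicity and shared sums in literature

After [1], Jiang and Zheng [2] used an SMT solver to relate non-monotonicity of one Class IV adder to its numbers of terms and padding bits. Khattak and Mikaitis [3] gave bit-accurate models of the adders in NVIDIA GPUs. These works concern individual units.

The cost of sharing partial sums is well studied for associative addition. Prefix sums have networks of linear size and logarithmic depth [6], [7], and Snir [8] proved that size plus depth is at least $2n-2$. Bentley's algorithm [10] evaluates a $d$-dimensional empirical distribution function with $O(n\log^{d-1}n)$ additions. Lupanov's method [12] computes any $n$ sums of $n$ addends with $O(n^2/\log n)$ additions. Jukna and Sergeev [11] survey such networks.

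That a floating-point parallel scan can return unsorted results is known to practitioners. Fraser, Xu, and Leiserson [9] study the accuracy of work-efficient scans, and Monroe and Job [13] count computationally inequivalent summations. We know of no earlier lower bound on the number of additions that monotonicity requires.

The closest results in spirit concern matrix multiplication. Miller [14] showed that strong numerical stability forces cubically many multiplications. Xie et al. [15] obtain the same count for bilinear algorithms that keep later rows out of earlier outputs product by product.

### 1.3 Our contributions

For the networks defined in Section 2, which contain adders with boundedly many inputs and no other operations, we prove the following.

1. The least size of a monotonic network is exactly the minimum of a combinatorial quantity over summation trees (Theorem 3.1). For two-term IEEE 754 additions, a common order of summation is necessary as well as sufficient.
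2. We find the exact least size of a monotonic prefix network for every length and depth (Theorem 3.3).
3. For distribution functions in dimensions $3,4,5,6$, the worst-case cost is $n^{5/4}$, $n^{4/3}$, $n^{11/8}$, $n^{7/5}$, respectively, up to a factor $O(\log^4n)$ (Theorem 3.7).
4. A family of $n$ sums with nearly linear cost can, once monotonicity is required, be as hard as any family of $n$ sums, up to a constant factor (Theorem 3.8).
5. A wider internal format does not remove these bounds until it is almost as wide as an exact accumulator (Theorem 3.9).

## 2 Background

### 2.1 Floating-point representation and arithmetic

The inputs are nonnegative binary floating-point numbers with precision $p\ge3$ and exponent range $[e_{\min},e_{\max}]$, where $e_{\max}-e_{\min}\ge p$. We put $u=2^{-p}$ and assume that sums do not overflow. RN denotes round-to-nearest with ties to even, and RZ denotes round-toward-zero. Logarithms written $\log$ are to base two.

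Fix $k\ge2$. An *adder* has between 2 and $k$ inputs, and returns zero if they are all zero. Otherwise, let $2^e$ be the largest power of two not exceeding its largest input. The adder truncates each input to a multiple of $2^{e-p+1-g}$, adds the results exactly, and rounds the sum to precision $p$ with RN or RZ. Here $g\in\{1,2,\dots,\infty\}$ is the number of extra alignment bits.

The value $g=\infty$ means no truncation. Such an adder is *fused* (Class I or II), and with two inputs it is IEEE 754 addition. A Class III unit is counted as the two-term additions that it reproduces. Finite $g$ describes Class IV; the values $g=1$ and $g=2$ are reported for the A100 and H100 with 16-bit inputs [3]. Section 3.5 treats $g=0$ and higher internal precision.

An adder with only one nonzero input returns that input unchanged. We use this fact throughout.

### 2.2 Networks of adders

A *network* is a directed acyclic graph whose sources are $x_1,\dots,x_n$ and whose other nodes are adders. Different adders may have different $g$ and different rounding modes. Each node has a set of indices. The set of $x_i$ is $\{i\}$. The set of an adder is the union of the sets of its inputs, which must be disjoint so that no addend is counted twice.

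The network *computes* $\mathcal I$ if each $I\in\mathcal I$ has a designated output node with set $I$. Its *size* is the number of adders. Its *depth* is the largest number of adders on a path.

A *summation tree* on $I$ is a rooted tree with leaf set $I$ in which each internal vertex has between 2 and $k$ children. We identify a vertex with the set of leaves below it. By disjointness, the part of a network that feeds output $I$ is a summation tree, denoted by $T_I$.

Let $T$ be a summation tree on $[n]$. A *trace* of $\mathcal I$ on $T$ is a set $I\cap v$ with $I\in\mathcal I$, $v$ a vertex of $T$, and $|I\cap v|\ge2$. Let $\tau(T)$ be the number of distinct traces. The *apex* of a set $S$ is the lowest vertex of $T$ that contains $S$. If $S=I\cap v$, the same equality holds with $v$ replaced by the apex of $S$.

## 3 Results

### 3.1 The tree of the total determines the cost

The next proof uses the addends $1,u,u$. Such vectors are a standard tool for identifying the order of accumulation in hardware [3], [4].

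**Theorem 3.1.**

(a) *Suppose a network computes $\mathcal I$ and satisfies (2), and let $T=T_{[n]}$. Then every trace $I\cap v$ is a vertex of $T_I$. In particular, the network has size at least $\tau(T)$.*

(b) *For every summation tree $T$ on $[n]$, some monotonic network of fused adders computes $\mathcal I$ with size $\tau(T)$ and depth at most the height of $T$.*

*Hence the least size of a monotonic network of depth at most $D$ is the minimum of $\tau(T)$ over trees of height at most $D$.*

*Proof.* (a) Suppose that the trace $S=I\cap v$ is not a vertex of $T_I$. Let $w$ be the lowest vertex of $T_I$ containing $S$, and take $a\in w\setminus S$. The set $S$ meets at least two children of $w$. We can therefore take $c\in S$ in a child that does not contain $a$, and then $b\in S$ in a child that does not contain $c$. Set
$$x_c=1,\qquad x_a=x_b=u,$$
and set all other inputs to zero. Multiplying this vector by $2^{e_{\max}}$ puts it within the exponent range and does not affect the argument.

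In $T_I$, the nonzero inputs of $w$ are either $1,u,u$ or $1,2u$. Since $g\ge1$, nothing is truncated, and $1+2u$ is representable. Thus $\hat s_I=1+2u$.

In $T$, the vertex $v$ contains $b$ and $c$. It does not contain $a$, because $a\in I\setminus S$. The addend 1 therefore meets the two copies of $u$ in different adders. Both RN and RZ round $1+u$ to 1, so $\hat s_{[n]}=1$. This contradicts (2).

(b) Provide one fused RN adder for each trace $S$. Its inputs are the nodes for the nonempty sets $S\cap w$, where $w$ ranges over the children of the apex of $S$. There are between 2 and $k$ such sets, and each is a trace or a singleton. The size and depth are as stated.

Let $F_T$ be the function obtained by evaluating $T$ with fused RN adders. By induction on $v$, whenever $I\cap v$ is nonempty its node holds the value that $v$ takes in the evaluation of $F_T(x^I)$. Hence $\hat s_I(x)=F_T(x^I)$. Fused adders are nondecreasing in each input [1, Sec. 2], so $F_T$ is nondecreasing and (1) follows. ∎

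**Corollary 3.2.** *For a network of two-term IEEE 754 additions, all using RN or all using RZ, conditions (1) and (2) are equivalent. They hold if and only if every $T_I$ is the restriction of $T_{[n]}$ to the leaves in $I$.*

*Proof.* The restriction has $|I|-1$ internal vertices, and so does $T_I$. Under (2), Theorem 3.1(a) therefore makes the two trees equal. Equality of the trees gives (1) as in part (b), and (1) implies (2). ∎

### 3.2 Prefix sums

For $n\le k^D$, let $W_k(n,D)$ be the least total number of nonzero digits in $n$ distinct words from $\{0,\dots,k-1\}^D$. Taking the words with the fewest nonzero digits gives
$$W_k(n,D)=\sum_{j\ge0}\max(0,\,n-B_j),\qquad B_j=\sum_{i=0}^{j}\binom Di(k-1)^i.\tag{3}$$

**Theorem 3.3.** *For $n\le k^D$, the least size of a monotonic network of depth at most $D$ that computes the prefixes $[1],\dots,[n]$ is exactly $W_k(n,D)$.*

*Proof.* Let $T$ have height at most $D$. At every vertex, label the children $0,1,\dots$ in increasing order of their smallest leaves. Give each leaf the word of labels on its path from the root, padded with zeros to length $D$. These words are distinct.

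Suppose the path to leaf $i$ leaves $v$ by a nonzero label. Then $[i]\cap v$ contains $i$ and $\min v$, which lie in different children of $v$. It is therefore a trace with largest element $i$ and apex $v$. Different pairs $(i,v)$ give different traces, so $\tau(T)\ge W_k(n,D)$.

Conversely, take $n$ words attaining $W_k(n,D)$ and number them lexicographically. Let $T$ be their prefix tree, with vertices that have one child suppressed. A trace with apex $v$ and largest element $i$ equals $[i]\cap v$, so it is determined by $(i,v)$. It meets two children of $v$, so $i$ is not in the first child. Word $i$ thus has a nonzero digit at the position where $v$ branches. Hence $\tau(T)\le W_k(n,D)$, and Theorem 3.1 completes the proof. ∎

For $k=2$ and $n=2^D$, the construction is Sklansky's network [5], of size $\frac n2\log n$. For $k=2$ and $D=n-1$, it is recursive summation.

**Corollary 3.4.** *Fix $k$. A monotonic prefix network of depth $O(\log n)$ has size $\Omega(n\log n)$, and one of size $O(n)$ has depth $n^{\Omega(1)}$. For $k=2$, size at most $2n$ requires depth at least $\sqrt{2n}-3$.*

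*Proof.* If $B_j\le n/2$, then (3) is at least $(j+1)n/2$.

For $1\le j\le D$ we have $B_j\le(\mathrm e kD/j)^j$. When $D=O(\log n)$, this is at most $n/2$ for $j=\lfloor c\log n\rfloor$, a small enough constant $c>0$, and large $n$.

If the size is at most $Cn$ with $C\ge1$, then $j=\lfloor 2C\rfloor$ must satisfy $n/2<B_j\le(kD)^j$.

Finally, for $k=2$ and size at most $2n$, the first three terms of (3) give $n\le B_0+B_1+B_2=(D^2+3D+6)/2\le(D+3)^2/2$. ∎

The lower bound also constrains accurate sequential algorithms, since it uses only the height $h$ of $T_{[n]}$. Put 1 at a deepest leaf and feed one copy of $u$ into each adder above it. The computed total is 1, while the exact total is $1+hu$. A monotonic prefix network whose total always has relative error at most $Du/(1+Du)$ therefore has $h\le D$ and size at least $W_k(n,D)$.

If suffix sums are also required, large depth no longer helps. Without monotonicity, $2n-3$ additions suffice for this task.

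**Theorem 3.5.** *Let $n\ge2$. A monotonic network that computes all prefixes and all suffixes of $[n]$ has size at least $n\log_kn-n+1$. For $k=2$, the least size is exactly $n\lceil\log n\rceil-2^{\lceil\log n\rceil}+1$.*

*Proof.* List the leaves of an internal vertex $v$ in increasing order. Let $\alpha$ be the length of the longest initial segment lying in one child, and let $\alpha'$ be the corresponding length for final segments. These two segments are disjoint, so $\alpha+\alpha'\le|v|$.

The traces with apex $v$ are the longer initial and final segments. Only $v$ itself is of both kinds. Their number is
$$(|v|-\alpha)+(|v|-\alpha')-1\ge|v|-1,$$
with equality if $v$ has two children and one precedes the other.

The sum of $|v|$ over the internal vertices is the sum of the leaf depths, which is at least $n\log_kn$ by Kraft's inequality. There are at most $n-1$ internal vertices, and the first claim follows. For $k=2$ there are exactly $n-1$, and the least sum of leaf depths is $n\lceil\log n\rceil+n-2^{\lceil\log n\rceil}$ [16, Sec. 5.3.1]. A minimizing tree with its leaves in increasing order gives equality throughout. Apply Theorem 3.1. ∎

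### 3.3 Distribution functions

To obtain polynomial lower bounds, we count traces locally. For $V\subseteq[n]$, let $\operatorname{tr}(V)$ be the number of distinct nonempty sets $I\cap V$ with $I\in\mathcal I$.

**Lemma 3.6.** *Draw a summation tree $T$ on $[n]$ in the plane, and let $V_1,V_2,\dots$ be disjoint blocks of consecutive leaves. Then*
$$\sum_j\operatorname{tr}(V_j)\le(k-1)\tau(T)+n.$$

*Proof.* Singletons contribute at most $n$. Consider a pair $(j,U)$ with $U=I\cap V_j$ and $|U|\ge2$, and fix one such $I$. Let $v$ be the apex of $U$, and assign to the pair the trace $S=I\cap v$. This trace also has apex $v$, and $S\cap V_j=U$. Thus $S$ and $j$ determine the pair.

The block $V_j$ meets two children of $v$, so it straddles one of the at most $k-1$ boundaries between consecutive children. Two blocks cannot straddle the same boundary. Each trace is therefore assigned to at most $k-1$ pairs. ∎

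Given points $z_1,z_2,\ldots\in\mathbb R^d$ with weights $x_i$, the weighted distribution function at a *query* $y\in\mathbb R^d$ is the sum over $I_y=\{i:z_i\le y\}$. An *instance* is a list of points and queries in which some query dominates all the points. Empty sets $I_y$ are ignored. The network may depend arbitrarily on the instance, but not on the weights.

Let $M_d(n)$ be the maximum, over instances with at most $n$ points and at most $n$ queries, of the least size of a monotonic network. Put
$$\gamma(d,t)=\frac{(t-1)(d-t)}{t(d-1)}.$$

**Theorem 3.7.** *Fix $k$. Then $M_2(n)=\Theta(n\log n)$. For fixed $d\ge3$,*
$$M_d(n)=\Omega\!\left(\frac{n^{1+\gamma(d,2)}}{\log^4n}\right)\qquad\text{and}\qquad M_d(n)=O\!\left(\max_{2\le t\le d-1}n^{1+\gamma(d,t)}\right),$$
*where $t$ ranges over integers. The exponents agree for $d=3,4,5,6$, where they are $5/4$, $4/3$, $11/8$, $7/5$. The lower bounds hold for instances that can be computed with $O(n)$ additions when monotonicity is not required.*

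*Proof of the upper bounds.* For each coordinate, order the points by that coordinate, breaking ties arbitrarily. A set $I_y$ is an intersection of $d$ initial segments, one from each order. Let $T$ be Bentley's multidimensional search tree [17]: vertices are split at the median, and the $d$ orders are used cyclically. An internal vertex at depth $j$ has at most $2n/2^j$ points.

Say that a query *cuts* $v$ in coordinate $r$ if its $r$th segment contains some but not all of $v$. A nonempty set $I_y\cap v$ is determined by how the cutting segments meet $v$. Fix a set $Q$ of $t$ coordinates, and count the traces at depth $j$ whose set of cutting coordinates is $Q$.

Each vertex contributes at most $|v|^t$ such traces. Alternatively, fix a query. If it cuts a vertex in coordinate $r$, it also cuts the parent in $r$, and a split in coordinate $r$ leaves at most one child cut in $r$. The query therefore cuts at most $2^{(d-t)\lceil j/d\rceil}$ vertices at depth $j$ in all coordinates of $Q$. The count is thus
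$$O\!\left(\min\left\{n^t2^{-j(t-1)},\ n\,2^{j(1-t/d)}\right\}\right).$$

For $t\in\{0,1,d\}$ this is $O(n)$ at each of the $O(\log n)$ depths. For other $t$, the first expression decreases geometrically with $j$ and the second increases geometrically. They meet at the value $n^{1+\gamma(d,t)}$, which bounds the sum over $j$ up to a constant. Summing over $Q$ and applying Theorem 3.1(b) gives the upper bounds.

Since $(d-1)\gamma(d,t)=d+1-t-d/t$, the maximum is attained at $t=2$ when $3\le d\le6$.

*Proof of the lower bounds.* For $d=2$, the points $(i,-i)$ realize all prefixes and suffixes, so Theorem 3.5 applies.

Let $d\ge3$, let $q$ be a large power of two, and put $n=q^2=2^L$. We choose $n$ points in $[q]^d$, allowing repetitions. The queries are all $y\in[q]^d$ with at least $d-2$ coordinates equal to $q$. There are at most $\binom d2n$ queries, so it suffices to prove the bound for these instances.

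Without monotonicity they are easy. For each pair of coordinates, collect the weights in a $q\times q$ table and take running sums along rows and then along columns. This uses at most $3\binom d2n$ additions.

Set
$$\beta=q^{(d-2)/(d-1)}=n^{\gamma(d,2)},\qquad K=8d^2L^2,\qquad \Lambda=4dL,\qquad \rho=\frac{\beta}{\Lambda K}.$$

*Step 1: choice of the points.* We take a union bound over sets with short descriptions, in the manner of the container method [18].

A *plane* is a set $H=\{y\in[q]^d:y_r=a\}$. A *record* $R$ of size $h\ge1$ consists of $h$ planes and a vector $m(H)\in H$ for each of them. There are at most $(dq^d)^h$ records of size $h$. Two planes $H=\{y_r=a\}$ and $H'=\{y_{r'}=b\}$ of $R$ are *linked* if
$$r\ne r',\qquad m(H)_{r'}\le b,\qquad m(H')_r\le a.$$
Let $C(R)$ be the set of $y\in[q]^d$ such that the $d$ planes through $y$ belong to $R$, are pairwise linked, and include one that is linked to at most $\beta$ planes of $R$. Choosing that plane first and then the other $d-1$ gives
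$$|C(R)|\le h\beta^{d-1}=hq^{d-2}.$$

Choose the points independently and uniformly. Each lies in $C(R)$ with probability at most $h/n$. The probability that at least $dLh$ of them do so is at most
$$\binom n{dLh}\left(\frac hn\right)^{dLh}\le\left(\frac{\mathrm e}{dL}\right)^{dLh}\le2^{-dLh}=q^{-2dh}.$$
Since $\sum_{h\ge1}(dq^{-d})^h<1$, we can fix the points so that
$$|\{i:z_i\in C(R)\}|<dLh\qquad\text{for every }h\ge1\text{ and every record }R\text{ of size }h.\tag{4}$$

*Step 2: links produce traces.* Let $T$ be any summation tree on $[n]$. For $0\le\ell\le L$, cut its leaves into consecutive blocks of size $2^\ell$, the blocks of *level* $\ell$.

For a block $V$ and a plane $H$, let $\mu_V(H)$ count the $i\in V$ with $z_i\in H$. The planes with $\mu_V(H)>0$ form a record, in which $m(H)$ is the componentwise minimum of those $z_i$. Let $\delta_V(H)$ be the number of planes linked to $H$ in this record.

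Suppose $\{y_r=a\}$ and $\{y_{r'}=b\}$ are linked. Consider the query with these two coordinates and all others equal to $q$. It selects a nonempty subset of $V$ whose largest $r$th coordinate is $a$ and whose largest $r'$th coordinate is $b$. For fixed $r,r'$, different links thus give different subsets. Hence
$$\sum_H\delta_V(H)\le d^2\operatorname{tr}(V).$$

Call an index $i$ *rich* if $\delta_V(H)\ge\rho\,\mu_V(H)$ for some block $V\ni i$ and some plane $H\ni z_i$. One pair $(V,H)$ makes at most $\delta_V(H)/\rho$ indices rich. Applying Lemma 3.6 at each level gives
$$\#\{\text{rich indices}\}\le\frac{(L+1)d^2\bigl((k-1)\tau(T)+n\bigr)}{\rho}.\tag{5}$$

*Step 3: at least half of the indices are rich.* Call $H$ *heavy* in $V$ if $\mu_V(H)>K$.

First discard every $i$ for which some plane through $z_i$ is not heavy in $[n]$. This removes at most $dqK$ indices, which is at most $n/8$ for large $q$.

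Next discard $i$ if $\mu_V(H)>\Lambda\mu_{V'}(H)$ for some plane $H\ni z_i$ and some block $V\ni i$ of positive level, where $V'$ is the half of $V$ containing $i$. For given $V$ and $H$, at most one half satisfies this inequality, and it accounts for fewer than $\mu_V(H)/\Lambda$ indices. The numbers $\mu_V(H)$ sum to $dn$ at each level. We therefore discard at most $Ldn/\Lambda=n/4$ indices.

Let $i$ be a remaining index that is not rich. Let $V$ be the smallest block containing $i$ in which all $d$ planes through $z_i$ are heavy. It exists by the first discard, and its level is positive because $K\ge1$. One of these planes, say $H$, is not heavy in the half of $V$ containing $i$. By the second discard, $\mu_V(H)\le\Lambda K$. Since $i$ is not rich,
$$\delta_V(H)<\rho\Lambda K=\beta.$$

The $d$ planes through $z_i$ are pairwise linked, because each has its vector $m(\cdot)$ bounded above by $z_i$. Thus $z_i\in C(R_V)$, where $R_V$ is the record of $V$ restricted to its heavy planes. This record has size at most $d|V|/K$. By (4), the block $V$ accounts for at most $d^2L|V|/K$ such indices. Summing over the $L$ positive levels gives at most $d^2L^2n/K=n/8$.

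At least $n/2$ indices are therefore rich. By (5),
$$(k-1)\tau(T)+n\ge\frac{\rho n}{2(L+1)d^2}=\Omega\!\left(\frac{n\beta}{L^4}\right).$$
This holds for every $T$, and Theorem 3.1(a) gives the lower bound. ∎

For $d=3$, the hard instance consists of just three two-dimensional cumulative tables of the same weights. Each table alone has a monotonic network of linear size, since its row-then-column evaluation follows one tree. The extra cost comes from keeping all three tables below a common total.

### 3.4 The most expensive families

**Theorem 3.8.** *Fix $k$.*

(a) *Every family of at most $n$ subsets of $[n]$ has a monotonic network of size at most $(2+o(1))n^2/\log n$.*

(b) *For every sufficiently large $n$, some family of at most $n$ subsets of $[n]$ can be computed with $O(n\log^2n)$ two-term additions, while every monotonic network for it has size $\Omega(n^2/\log n)$.*

*Proof.* (a) We follow Lupanov [12]. Split $[n]$ into $\lceil n/b\rceil$ parts of size at most $b=\lfloor\log n\rfloor$. Take any binary tree in which each part is a vertex. The vertices within one part contribute at most $2^b\le n$ traces in total. Each vertex above the parts contributes at most $n$. Thus $\tau(T)\le2n\lceil n/b\rceil$, and Theorem 3.1(b) applies.

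(b) Put $m=\lceil14\log^2n\rceil$ and $N=\lfloor(n-1)/m\rfloor$. Let $t$ be the least integer with $(t+1)^t\ge N$, and put $q=t+1$ and $s=\lceil9t\ln t\rceil$. Minimality gives $t^{t-1}<N$. For large $n$, it follows that
$$N\le q^t\le\mathrm e\,t^t<\mathrm e\,tN,\qquad t\ln t\le2\ln n,\qquad s\le13\log n.$$
Also $t\to\infty$ as $n\to\infty$.

Fix a set $\mathcal C\subseteq[q]^t$ of $N$ words. For $i\in[n]$ and $j\in[m]$, choose words $w_{ij}\in[q]^t$ independently and uniformly. The family consists of $[n]$ and the nonempty sets among
$$I_{j,c}=\{i:\ w_{ij}\text{ differs from }c\text{ in every position}\},\qquad j\in[m],\ c\in\mathcal C.$$
It has at most $mN+1\le n$ members. We call the sets with a given $j$ a *group*.

*A small network.* For each group, collect the $x_i$ in a table indexed by $w_{ij}$, using at most $n$ additions. Then process the $t$ axes in turn, as in Yates's algorithm [19]. On each line parallel to the current axis, replace every entry by the sum of the other $q-1$ entries. Prefix and suffix sums do this with at most $3q$ additions per line, and empty sums are skipped. The final entry at $c$ is the sum over $I_{j,c}$.

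One group costs at most $n+3tq^t\le n+3\mathrm e\,t^2N=O(n)$ additions. The whole family therefore costs $O(n\log^2n)$.

*Many traces.* Fix $V\subseteq[n]$ with $|V|=s$, and expose the groups in order. Call $(j,c)$ *new* if $I_{j,c}\cap V$ is nonempty and differs from $I_{j',c'}\cap V$ for every other pair $(j',c')$ with $j'\le j$. Condition on the groups before $j$.

Each $i$ belongs to $I_{j,c}$ independently with probability $\theta=(t/q)^t\in[1/\mathrm e,1/2]$. Hence $I_{j,c}\cap V$ equals any prescribed set with probability at most
$$(1-1/\mathrm e)^s\le\mathrm e^{-s/3}\le t^{-3t}\le(\mathrm e/N)^3.$$
The probability that it is empty or repeats a set from an earlier group is at most $n(\mathrm e/N)^3=o(1)$.

If $c'$ differs from $c$ in $h$ positions, then $i$ belongs to exactly one of $I_{j,c}$ and $I_{j,c'}$ with probability
$$2\theta\bigl(1-(1-1/t)^h\bigr)\ge\frac2{\mathrm e}\left(1-\frac1{\mathrm e}\right)\frac ht\ge\frac h{3t}.$$
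The two sets therefore agree on $V$ with probability at most $\mathrm e^{-sh/(3t)}\le t^{-3h}$. There are at most $\binom tht^h\le t^{2h}$ such words $c'$. A repetition within the group thus has probability at most $\sum_{h\ge1}t^{-h}=o(1)$.

For large $n$, each pair fails to be new with conditional probability at most $1/32$. Call a group *bad* if fewer than $N/2$ of its pairs are new. By Markov's inequality, a group is bad with conditional probability at most $1/16$, whatever the earlier groups are. The probability that at least $m/2$ groups are bad is then at most $2^m16^{-m/2}=2^{-m}$.

There are at most $n^s<2^m$ choices of $V$. Some choice of the words therefore gives
$$\operatorname{tr}(V)\ge mN/4\ge n/5\qquad\text{for every }V\text{ of size }s.$$
For any tree $T$, Lemma 3.6 with $\lfloor n/s\rfloor$ blocks now yields
$$(k-1)\tau(T)\ge\lfloor n/s\rfloor\,n/5-n=\Omega(n^2/\log n).$$
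Theorem 3.1(a) completes the proof. ∎

### 3.5 Impact of the internal precision

Suppose now that all adders work in one precision $P>p$, and that the outputs are converted to precision $p$ with RN. The inputs still have precision $p$, and conditions (1) and (2) refer to the converted outputs.

**Theorem 3.9.** *Let $\nu$ be the number of three-element sets in $\mathcal I$.*

(a) *If $p<P\le e_{\max}-e_{\min}$, then every network that computes $\mathcal I$ and satisfies (2) has size at least $\tau(T_{[n]})-\nu$.*

(b) *If $P\ge e_{\max}-e_{\min}+p+\lceil\log n\rceil$, then every network that computes $\mathcal I$ is monotonic.*

*Proof.* (a) Put $\varepsilon=2^{-P}$. Let $\eta=2^{-p}$ if $P\ge p+2$, and let $\eta=2^{1-p}$ if $P=p+1$. Then $\eta$ is a multiple of $4\varepsilon$, we have $\eta\le1/4$, and
$$\mathrm{RN}_p(1+\eta)<\mathrm{RN}_p(1+\eta+2\varepsilon).\tag{6}$$
In the first case, $1+\eta$ is a midpoint that rounds down. In the second, $1+\eta$ is representable with an odd significand, and $1+\eta+2\varepsilon$ is a midpoint that rounds up.

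Suppose that $|I|\ge4$ and that some trace $I\cap v$ is not a vertex of $T_I$. Choose $a,b,c$ as in Theorem 3.1. Set $x_c=1$ and $x_a=x_b=\varepsilon$, put $\eta$ at a fourth index of $I$, and set the other inputs to zero. After scaling by $2^{e_{\max}}$, these are valid inputs.

An adder whose set excludes $c$ is exact, since its inputs and their sum are multiples of $\varepsilon$ below 1. An adder whose set includes $c$ truncates nothing, since $g\ge1$. Its exact sum is $y$, $y+\varepsilon$, or $y+2\varepsilon$, with $y\in\{1,1+\eta\}$. The first and third values are representable in precision $P$. The second rounds to $y$, because $y$ is a multiple of $4\varepsilon$.

As before, both copies of $\varepsilon$ survive in $T_I$ and both are lost in $T_{[n]}$. The values before conversion are $1+\eta+2\varepsilon$ and $1+\eta$, so (6) contradicts (2).

It remains to consider $|I|\le3$. The set $I$ is itself an output. If $|I|=3$, it has at most one other trace, since any two vertices of a tree are nested or disjoint. Thus all but at most $\nu$ traces are sets of adders.

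(b) Every partial sum is a multiple of $2^{e_{\min}-p+1}$ smaller than $n2^{e_{\max}+1}$. All adders are therefore exact, and the final conversion is nondecreasing. ∎

In the range of part (a), the lower bound of Theorem 3.3 drops by at most one and those of Theorem 3.5 by at most two. Theorems 3.7 and 3.8 are unchanged. For binary32 data, the lower bounds hold for every $P\le253$, while $P=277+\lceil\log n\rceil$ makes every network monotonic.

Finally, return to $P=p$ and allow $g=0$, as in the V100 [3]. The test in Theorem 3.1(a) still works when $a$ and $b$ lie in the same child of $w$, because $2u$ is not truncated. Each trace $S=I\cap v$ is therefore a union of at least two children of $w$. Moreover $S=w\cap v$, so any two traces assigned to one adder $w$ are nested or disjoint. There are at most $k-1$ such sets. The size bounds of Sections 3.1–3.4 then hold after division by $k-1$.

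## 4 Numerical examples

Table 1 evaluates (3) for $k=2$ and $n=2^{20}$. The entries are exact counts. A monotonic network no larger than the Brent–Kung network needs depth 1447 instead of 38.

**Table 1.** Prefix sums of $2^{20}$ addends with two-term adders.

| Network | Depth | Size | Monotonic |
|---|---:|---:|:---:|
| Brent–Kung | 38 | 2,097,130 | no |
| Theorem 3.3 (Sklansky) | 20 | 10,485,760 | yes |
| Theorem 3.3 | 38 | 5,613,568 | yes |
| Theorem 3.3 | 200 | 3,125,425 | yes |
| Theorem 3.3 | 1447 | 2,096,650 | yes |
| Recursive summation | 1,048,575 | 1,048,575 | yes |

## 5 Discussion

### 5.1 Where non-monotonicity can cause issues

Any network smaller than our lower bounds has a nonnegative input, with at most four nonzero entries, on which a subtotal exceeds the total. Subtracting that subtotal from the total gives a negative remaining weight. This is the kind of failure in the square-root example of [1], but here it occurs with correctly rounded adders. For prefix sums, the same input gives an unsorted array, which violates the precondition of the binary search used in weighted sampling.

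### 5.2 Possible solutions

There are three options.

- **Use one summation tree for all outputs.** Theorem 3.1 shows that the best such tree is optimal among networks of adders.
- **Pass exact sums between adders and round only at the outputs.** This permits any sharing. By Theorem 3.9, a common floating-point format that permits any sharing must be nearly that wide.
- **Use other operations.** Our bounds do not cover comparisons, subtractions, data-dependent orders, or a preliminary conversion to fixed point.

As an example of the last option, clamping each output to the total enforces (2), and a running maximum sorts prefix sums. Neither gives (1) in general. On the input $(2^{24},0,0,0,1,0,1,0)$, the network of Section 1.1 returns $\hat s_{[8]}>\hat s_{[7]}$ even after these repairs, although the two sums have the same nonzero addends.

## 6 Conclusion

Correctly rounded adders make a single sum monotonic in any fixed order [1]. For a total and its subtotals, computed by a fixed network of adders in one precision, this freedom is lost: the order used for the total dictates the partial sums of all the outputs. We determined the resulting cost exactly for prefix sums, up to logarithmic factors for distribution functions in dimensions three to six, and up to a constant factor for the worst families of $n$ sums.

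For $d\ge7$, the exponents in Theorem 3.7 do not match. Closing this gap remains open, as does extending the lower bounds to networks that mix precisions or contain comparisons.
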